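# Sharp Limits of Estimation and Variable Selection in the Additive Hazards Model with Stratified Case-Cohort Design When Hazards Approach Zero

Claude

*Autonomous unpublished manuscript*

## Abstract

Variable selection in the additive hazards model is usually judged against a root-$n$ oracle estimator. We show that this benchmark can be beaten by an unbounded factor when some subjects have almost no risk, and we determine the best possible gain. We consider $d$ time-independent covariates and assume that, throughout follow-up, the distribution of the hazard has a positive density down to a floor near zero. Let $\nu$ be the order of the number of cases, let $m\le\nu$ be the subcohort size, and let the floor be $d\nu^{-1/2}\log^5 n$ times the event rate. Under near-proportional stratified sampling, the information for a small coefficient is proportional to $\nu\log\{m/(d\nu^{1/2})\}$. If a cheap risk score is correct to within a constant factor, a two-stratum design raises this to $(\nu/2)\log(m/d^2)$ with at most $m$ assays, cases included. Each statement requires the ratio inside the logarithm to outgrow every power of $\log n$. We prove matching minimax lower bounds with exact constants, for estimation and, when $d$ diverges, for exact variable selection. The second bound covers every adaptive choice of the subcohort.

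**Keywords:** Additive Hazards Model; Diverging Number of Parameters; Minimax Lower Bound; Nonregular Estimation; Stratified Case-Cohort Design; Variable Selection

## 1 Introduction

The cost of a biomarker study is often determined by the number of stored specimens that are assayed. The case-cohort design of Prentice (1986) limits the assays to the cases and a random subcohort. Borgan et al. (2000) drew the subcohort within strata formed from inexpensive covariates. An investigator who uses such a design to screen many risk factors needs to know how small an effect can be found, and how much a good choice of strata can help.

When effects are measured as hazard differences, the usual analysis rests on the estimating equation of Lin & Ying (1994), which Kulich & Lin (2000) adapted to case-cohort data. Gaïffas & Guilloux (2012) and Lin & Lv (2013) studied penalized versions for high-dimensional full cohorts. Ni & Cai (2018) proved the oracle property of a SCAD-penalized estimator under stratified case-cohort sampling when $d^2/n\to0$. Their estimator has root-$n$ standard errors, and their theory concerns effects of larger order than $(d/n)^{1/2}$.

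The simulation study of Ni & Cai (2018) suggests that more is possible. It combines a constant baseline with normal and binary covariates, and then imposes nonnegativity of the hazard. As a result, a fraction of order $u$ of the cohort has a positive hazard below $u$. A subject with hazard $u$ carries information of order $1/u$, so the total information diverges logarithmically. The same happens for a disease that hardly occurs without exposure, if the dose has a positive density at zero.

Divergent information is known to give the rate $(n\log n)^{-1/2}$ for the endpoint of a density that vanishes linearly (Woodroofe, 1972; Smith, 1985). In additive hazards models, weighting by the inverse hazard goes back to Huffer & McKeague (1991) and McKeague & Sasieni (1994), and optimal weighting has been studied further by Hjort & Stoltenberg (2023). That theory improves the constant in a root-$n$ limit. Lu et al. (2023) maximized the likelihood of Aalen's model under the nonnegativity constraint. To our knowledge, faster rates for additive hazards coefficients have not been obtained, and neither has their dependence on the sampling design.

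In this paper we find the exact minimax variance and selection threshold for a class of models whose hazards approach zero. The upper bounds come from a repeatedly reweighted estimating equation, and the lower bounds from an explicit family of distributions. As one consequence, suppose that the event rate is fixed, $d$ is a power of $n$ with $d^3\le n$, and a cheap risk score is correct to within a constant factor. For models in our class with the lowest floor that we consider, $d^3$ assays then suffice to identify exactly all effects above a constant multiple of $n^{-1/2}$.

## 2 Additive Hazards Model with Hazards Near Zero

The cohort consists of $n$ independent and identically distributed subjects followed on $[0,1]$. Each has a time-independent covariate $Z\in\mathbb R^d$ with $d\ge2$, a failure time $T$, and a censoring time $C\le1$ that is independent of $T$ given $Z$. Put $X=\min(T,C)$, $\Delta=I(T\le C)$, $N(t)=\Delta I(X\le t)$ and $Y(t)=I(X\ge t)$. The hazard is

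$$h(t\mid Z)=\rho\{h_0(t)+\beta^TZ\}.$$

The known number $\rho\in(0,1]$ sets the order of the event rate and the unit of $\beta$. Taking $\rho=1$ gives the usual parametrization, and $\rho\to0$ describes a rare disease. Let $\nu=n\rho$, $\ell=\log n$, $R=(Z_2,\ldots,Z_d)^T$ and $W=(1,R^T)^T$. We write $x^{\otimes2}=xx^T$, and $\|\cdot\|$ for the Euclidean or operator norm.

All distributions and parameters may depend on $n$. The following conditions involve a constant $K\ge1$, a sequence $\epsilon_n\to0$, and a known floor $\eta=\eta_n$.

**(A)** We have $\beta_1\ne0$ and $h(t\mid Z)=\rho\{g(t)+H\}$, where $H=H(Z)$ equals $\beta^TZ$ plus a constant. Moreover, $0\le g\le\eta$, $0\le H\le K\ell$, and $|Z_j|\le K\ell$ for $j\ge2$.

**(B)** There is a measurable family of symmetric matrices $\Sigma(t)$, with eigenvalues in $[1/K,K]$, such that

$$\|u^{-1}E\{Y(t)W^{\otimes2}I(H\le u)\}-\Sigma(t)\|\le\epsilon_n\qquad(0\le t\le1,\ \eta\le u\le1/\ell).$$

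**(C)** We have $\|E\{W^{\otimes2}I(H\le u)\}\|\le Ku$ for all $u\ge\eta$, and $\mathrm{pr}\{Y(1)=1,H\ge1/K\}\ge1/K$.

**(D)** A function $U\ge0$ of $Z$ is observed on the whole cohort, and $1/K\le(U+\eta)/(H+\eta)\le K$.

Condition (B) says that low hazards are spread evenly above the floor and that the covariates are not degenerate among low-risk subjects. Condition (D) is needed only for the two-stratum design. Partition $\Sigma(t)$ according to $W=(1,R^T)^T$, and define

$$J=\int_0^1\{\Sigma_{RR}(t)-\Sigma_{R0}(t)^{\otimes2}/\Sigma_{00}(t)\}\,dt.$$

The eigenvalues of $J$ lie in $[1/K,K]$. Let $v_j$ be the diagonal entry of $J^{-1}$ that corresponds to $Z_j$.

For an example, take the simulation model of Ni & Cai (2018) with fixed $d$ and with $Z_1$ an active normal covariate. Suppose that nonnegativity is enforced by discarding inadmissible covariate vectors, and that follow-up ends before the upper limit of the censoring distribution. The density of $H$ multiplied by $E(W^{\otimes2}\mid H=u)$ is then bounded and continuous on $[0,\infty)$, and positive definite at zero. Thus (A) to (C) hold after the normal variables are truncated at $\pm\ell$, which changes the law of the sample by $o(1)$ in total variation.

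We call a design *near-proportional* if it assays all cases and a simple random sample from each of a fixed number $S$ of strata, with sampling fractions between $m/(Kn)$ and $Km/n$. Define

$$\gamma=\min(1,m/\nu),\qquad L_1=\log(\gamma/\eta),\qquad L_2=\log(\gamma^{1/2}/\eta).$$

## 3 Estimation and Variable Selection

### 3.1 Reweighted Estimation Procedure

Consider a near-proportional design. Put

$$\zeta=\exp\{(L_1\log\ell)^{1/2}\},\qquad a=\gamma/\zeta,\qquad p=\gamma\rho/\ell,\qquad \omega_\lambda(x)=\frac{a+\lambda}{(x+\lambda)(x+a+\lambda)}.$$

For $\lambda\ll a$, the weight $\omega_\lambda(x)$ is close to $1/x$ between $\lambda$ and $a$. It levels off below $\lambda$, where the hazard is hard to estimate. It decays faster above $a$, which controls the error from sampling the subcohort.

For a batch of $q$ subjects with weights $w_i$ and sampling indicators $\xi_i$, define

$$\hat\beta=\hat A^{-1}\frac1{q\rho}\sum_i w_i\int_0^1\{Z_i-\hat Z(t)\}\,dN_i(t),\qquad \hat A=\frac1{qp}\sum_i\xi_iw_i\int_0^1Y_i(t)\{Z_i-\hat Z(t)\}^{\otimes2}dt,\tag{1}$$

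where $\hat Z(t)=\sum_i\xi_iw_iY_i(t)Z_i/\sum_i\xi_iw_iY_i(t)$. Undefined expressions are set to zero. As in Self & Prentice (1988), only subcohort members enter the risk sets. The procedure is as follows.

**Step 1.** In a stratum of size $n_s$, draw a binomial$(n_s,p)$ number. Set $\xi_i=1$ for that many randomly chosen subcohort members, or for all of them if there are too few. Set $\xi_i=0$ for everyone else.

**Step 2.** Let $B$ be the least integer with $2^B\zeta\eta\ge\ell^3$. Without reference to the data, set aside $B$ disjoint batches of $\lfloor n/\ell^2\rfloor$ cohort members. Start from $\hat H\equiv0$ and $\lambda=2^B\zeta\eta$.

**Step 3.** For each batch in turn, compute (1) with $w_i=\omega_\lambda\{\hat H(Z_i)\}$. Replace $\hat H(z)$ by $(\hat\beta^Tz-\min_i\hat\beta^TZ_i)_+$, where the minimum is over batch members with $\xi_i=1$. Then halve $\lambda$.

**Step 4.** Compute (1) from all remaining subjects, with the final $\hat H$ and $\lambda=\zeta\eta$. For $j\ge2$, let $\hat s_j^2$ be the diagonal entry of $(q\rho\hat A_{RR})^{-1}$ that corresponds to $Z_j$, where $\hat A_{RR}$ omits the first row and column of $\hat A$.

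**Step 5.** For a fixed $\varepsilon\in(0,1)$, select $Z_1$ and every $Z_j$ with $|\hat\beta_j|>(1+\varepsilon/2)\hat s_j(2\log d)^{1/2}$.

### 3.2 Asymptotic Properties of the Estimator

Theorems 1 and 2 hold along every sequence of distributions that satisfies their conditions, and hence uniformly. All proofs are in the Appendix.

**Theorem 1.** *Assume (A) to (C) and a near-proportional design. Let $L=L_1$, and suppose that $\eta\ge d\nu^{-1/2}$ and $L/\log\ell\to\infty$. Write the estimator of Step 4 as $\hat\beta=\hat\kappa\beta+(0,\hat r^T)^T$, where $\hat\kappa=\hat\beta_1/\beta_1$.*

*(i) We have $\hat\kappa=1+o_p(1/\ell)$, and $(\nu L)^{1/2}u_n^TJ^{1/2}\hat r\to N(0,1)$ in distribution for any nonrandom unit vectors $u_n$. In particular, if $j\ge2$ and $\beta_j=O(\nu^{-1/2})$, then*

$$(\nu L/v_j)^{1/2}(\hat\beta_j-\beta_j)\to N(0,1).$$

*(ii) If $d\to\infty$ and every nonzero $\beta_j$ with $j\ge2$ satisfies*

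$$|\beta_j|\ge(1+\varepsilon)\left(\frac{8v_j\log d}{\nu L}\right)^{1/2},$$

*then Step 5 selects the true model with probability tending to one.*

Since $\hat\beta_j/\hat\beta_1-\beta_j/\beta_1=\hat r_j/\hat\beta_1$, the faster rate also holds for all ratios $\beta_j/\beta_1$ when $|\beta_1|$ is bounded away from zero. An estimator of such a ratio with a nondegenerate root-$\nu$ limit therefore has asymptotic relative efficiency zero. We claim no such improvement for the overall scale of $\beta$.

Under (D) the assays can be placed more profitably. Let $u_0=\gamma^{1/2}/\ell$, and let the low-risk stratum consist of the $n'$ subjects with $U+\eta\le u_0$. The *two-stratum design* assays the cases in this stratum and a simple random sample of $m'=\lceil n'\rho u_0\rceil$ of its members. It assays nobody else, and it stops if $m$ assays have been used. Apply Section 3.1 to this stratum with $(n',m',\rho u_0,\eta/u_0)$ in place of $(n,m,\rho,\eta)$, and multiply $\hat\beta$ and $\hat s_j$ by $u_0$.

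**Theorem 2.** *Assume (A) to (D). Let $L=L_2$, and suppose that $\eta\ge d\ell^5\nu^{-1/2}$ and $L/\log\ell\to\infty$. Under the two-stratum design, which uses at most $m$ assays in total, both conclusions of Theorem 1 hold with this $L$.*

### 3.3 Lower Bounds

Let $Z_1$ be uniform on $(0,1)$ and observed for everyone. Let $C\in(0,1]$ be independent of $(T,Z)$, with a fixed law such that $\mathrm{pr}(C=1)>0$, and put $f=E(C)$. For a cutoff $c\in(0,1]$, define

$$V=Z_1+\eta/\ell,\qquad \chi=I(Z_1>c)/V.$$

Take $\theta=(\theta_2,\ldots,\theta_d)^T$ with $\max_j|\theta_j|\le\ell\nu^{-1/2}$. Under $P_\theta$, the covariates $Z_2,\ldots,Z_d$ are independent given $Z_1$, and

$$P_\theta(Z_j=z\mid Z_1)=\frac{1-\theta_j\chi z}{2}\quad(z=\pm1),\qquad h(t\mid Z)=\rho(V+\theta^TR).\tag{2}$$

Thus $\beta=(1,\theta^T)^T$. Above the cutoff, the tilt in the covariate law cancels the effect of $\theta$ on the cases to first order. Detecting the tilt requires noncases, and $c$ will be chosen so that too few of them are assayed.

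**Theorem 3.** *Let $\eta\ge d\ell^5\nu^{-1/2}$, and suppose that $(X,\Delta,Z_1)$ is observed on the whole cohort. Consider either of the following settings.*

*(a) The design is near-proportional with strata determined by $Z_1$. Set $c=\gamma$ and $L=L_1$.*

*(b) The design assays all cases and at most $m$ noncases, each chosen by any possibly randomized rule based on the data seen so far. Set $c=\gamma^{1/2}$ and $L=L_2$.*

*If $L/\log\ell\to\infty$, then the laws (2) satisfy (A) to (D) for a large enough $K$, with $\epsilon_n=O(1/\ell)$ and $v_j=1/f$. Moreover, the following hold.*

*(i) For any estimators $\tilde\beta_2$ and any $x>0$,*

$$\liminf_{n\to\infty}\ \sup_{|\theta_2|\le\nu^{-1/2},\ \theta_3=\cdots=\theta_d=0}P_\theta\{(\nu Lf)^{1/2}|\tilde\beta_2-\beta_2|>x\}\ge\mathrm{pr}\{|N(0,1)|>x\}.$$

*(ii) Let $d\to\infty$, $\varepsilon\in(0,1)$ and $b=(1-\varepsilon)\{8\log d/(\nu Lf)\}^{1/2}$. For any selection procedure, the probability of selecting the true model, averaged over $\theta\in\{0,b\}^{d-1}$, tends to zero.*

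Hence neither the rates nor the constants in Theorems 1 and 2 can be improved uniformly over the model class. The factor 8 is familiar from exact selection in the Gaussian sequence model (Butucea et al., 2018). The new quantities are the effective sample sizes $\nu L_1$ and $\nu L_2$.

## 4 Considerations in Study Design

Taking $m=n$ shows that the full cohort has $L=\log(1/\eta)$. When the growth conditions hold for both designs, near-proportional sampling subtracts $\log(1/\gamma)$ from this value, while the best design subtracts $\frac12\log(1/\gamma)$. Optimal stratification therefore recovers half of the lost information, to leading order. Two strata suffice, and sequential assays bring no further gain.

The natural floor for variable selection is about $d\nu^{-1/2}$. Indeed, suppose that $R$ ranges over $\{-1,1\}^{d-1}$ and that a fixed fraction of its effects have order $\nu^{-1/2}$. Nonnegativity then forces the average of $h/\rho$ over this cube to be at least of order $d\nu^{-1/2}$, whatever the value of $Z_1$. With $\eta=d\ell^5\nu^{-1/2}$ and $m\le\nu$, the respective growth conditions give

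$$L_1\sim\log\frac{m}{d\nu^{1/2}},\qquad L_2\sim\frac12\log\frac m{d^2}.$$

For $m=\nu=n$, the gain is governed by the ratio $n/d^2$ that appears in the dimension condition of Ni & Cai (2018).

Table 1 gives the critical effect size $b^*$ for exact selection under polynomial growth. In every row $b^*$ has order $n^{-1/2}$, because the extra information cancels the usual factor $(\log d)^{1/2}$. For instance, $m=d^3$ gives $b^*\sim4(nf)^{-1/2}$ under the two-stratum design.

**Table 1.** Selection thresholds for $\rho=1$, $v_j=1/f$, $\eta=d\ell^5n^{-1/2}$, $d\asymp n^{\alpha_d}$ and $m\asymp n^{\alpha_m}$, with $\alpha_d>0$ and $\alpha_m\le1$.

| Design | Range | Limit of $nf(b^*)^2$ |
|---|---|---|
| Near-proportional | $\alpha_m>\alpha_d+1/2$ | $8\alpha_d/(\alpha_m-\alpha_d-1/2)$ |
| Two-stratum (optimal) | $\alpha_m>2\alpha_d$ | $16\alpha_d/(\alpha_m-2\alpha_d)$ |
| Full cohort | $\alpha_d<1/2$ | $16\alpha_d/(1-2\alpha_d)$ |

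## 5 Discussion

When additive hazards approach zero, nearly all the information about small effects comes from the few cases among low-risk subjects. An unweighted analysis gives these cases no special role, and a proportional subcohort supplies few controls for them. Our theorems quantify what can be gained by correcting each of these choices.

The results have several restrictions. Condition (A) makes the baseline constant up to the floor, and the covariates are time-independent. If the hazard is bounded away from zero at a fixed event rate, the usual root-$n$ information bound applies. We need $d$ to be somewhat smaller than $\nu^{1/2}$, so sparse problems with $d>n$ are not covered. The procedure takes $\rho$ and $\eta$ as inputs, treats $Z_1$ as known to be active, and relies on additivity among the lowest-risk subjects. Finally, the thinning and sample splitting were chosen to simplify the proofs. Convergence on a logarithmic scale is slow, and we have not assessed finite sample performance.

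## Appendix: Proofs

Besides standard martingale and Gaussian inequalities, we use three published results.

**Bernstein's inequality** (Tropp, 2012, Theorem 1.4). Let $\Xi_i$ be independent centered symmetric $d\times d$ matrices with $\|\Xi_i\|\le b$ and $\|\sum E\Xi_i^2\|\le v$. Then $\mathrm{pr}(\|\sum\Xi_i\|\ge x)\le2d\exp\{-x^2/(2v+2bx/3)\}$.

**Gaussian approximation** (Chernozhukov et al., 2017, Proposition 2.1). Take $n$ independent copies of a centered vector in $\mathbb R^d$ whose coordinates are bounded by $b$ and have variances in $[1/2,2]$. The largest coordinate of their sum, divided by $n^{1/2}$, is within Kolmogorov distance $O[\{b^2\log^7(dn)/n\}^{1/6}]$ of the largest coordinate of a centered normal vector with the same covariance.

**Local asymptotic minimax theorem** (Hájek, 1972). Suppose that, for each real $t$, the log likelihood ratio of $t$ against $0$ is $tG_n-t^2/2+o_p(1)$ under $0$, with $G_n\to N(0,1)$. Then any estimators $\tilde t$ satisfy $\lim_{M\to\infty}\liminf_n\sup_{|t|\le M}P_t(|\tilde t-t|>x)\ge\mathrm{pr}\{|N(0,1)|>x\}$.

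### A.1 One Weighted Fit

Assume the conditions of Theorem 1, with $n$ large. We write $x\lesssim y$ if $x\le\ell^{K'}y$ for a constant $K'$ that depends only on $K$. The growth conditions imply that $\zeta$ exceeds every power of $\ell$, that $\log\zeta=o(L)$, and that $L\le\ell$. In particular, $\zeta\eta\le a\le1/\zeta$.

By Markov's inequality, some binomial draw in Step 1 exceeds the available subcohort with probability at most $SK/\ell$. A random subset of a simple random sample is a simple random sample. We may therefore take the $\xi_i$ to be independent Bernoulli$(p)$ variables, independent of the cohort. Note that $\rho/p\le1/a$.

Fix $\lambda\in[\zeta\eta,2\ell^3]$ and a nonrandom function $\hat H\ge0$ such that

$$|\hat H-H|\le(H+\lambda)/\ell\quad\text{on the support of }Z.\tag{3}$$

Then $w=\omega_\lambda(\hat H)=\omega_\lambda(H)\{1+O(1/\ell)\}$. Put $\bar a=a+\lambda$ and $k(t)=g(t)+H$. Since $k\le H+\lambda$,

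$$w\lesssim1/\lambda,\qquad wk\le2,\qquad wk^2\lesssim\bar a,\qquad w(k+k^2/a)\lesssim\bar a/a.\tag{4}$$

Condition (C) gives, for $y\ge\lambda$,

$$\|E\{wW^{\otimes2}I(y\le H+\lambda<2y)\}\|=O\{\min(1,\bar a/y)\}.\tag{5}$$

Define $\sigma^2=\bar a/(a\nu)$ and $\delta^2=d/(\nu a\lambda)$. Because $a,\lambda\ge\zeta d\nu^{-1/2}$ and $a\le1$,

$$d^{1/2}\delta\le1/\zeta,\qquad d\sigma\le2\lambda/\zeta,\qquad(d/\bar a)^{1/2}\sigma\le1/\zeta.\tag{6}$$

The estimator (1) is equivariant under invertible affine changes of the covariates. As $\beta_1\neq0$, we may analyze it in the coordinates $Q=(\bar a^{-1/2}H,R^T)^T$. The true coefficient is then $\vartheta=(\bar a^{1/2},0^T)^T$, and the estimate is $\hat\vartheta=(\hat\kappa\bar a^{1/2},\hat r^T)^T$. From now on $\hat A$ refers to these coordinates, which leaves $\hat A_{RR}$ unchanged. Let

$$e(t)=\frac{E\{wY(t)Q\}}{E\{wY(t)\}},\qquad A=\int_0^1E[wY(t)\{Q-e(t)\}^{\otimes2}]\,dt.$$

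**Lemma 1.** *Uniformly in $t$, the quantities $Ew$, $1/E\{wY(t)\}$, $\|e(t)\|$, $\|E[w\{Q-e(t)\}^{\otimes2}]\|$, $\|A\|$ and $\|A^{-1}\|$ are all $\lesssim1$. Also $w\|Q-e(t)\|^2\lesssim d/\lambda$.*

*Proof.* Let $G=E\{wY(t)(x^TW+yH)^2\}$. We claim that

$$\|x\|^2+\bar ay^2\lesssim G\lesssim\|x\|^2+\bar ay^2.\tag{7}$$

The upper bound follows from (4) and from summing (5) over dyadic shells.

For the lower bound, put $u=\min(\lambda,1/\ell)$, so that $u\ge\eta$ and $u\gtrsim\lambda$. Conditions (B) and (C) give

$$E\{Y(t)(x^TW+yH)^2I(H\le u)\}\ge u\|x\|^2/(4K)-Ku^3y^2,$$

$$E\{Y(t)(x^TW+yH)^2\}\ge y^2/(2K^3)-K^2\ell\|x\|^2.$$

We have $w\gtrsim1/\lambda$ on $\{H\le u\}$, and $w\gtrsim\bar a$ everywhere. If $\|x\|^2\ge8K^2u^2y^2$, the first inequality gives $G\gtrsim\|x\|^2$. Otherwise the second gives $G\gtrsim\bar ay^2\gtrsim\|x\|^2$, because $\ell u^2\to0$ and $\bar a\ge u^2$. In either case,

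$$\bar ay^2\lesssim E\{wY(t)y^2H^2\}\le2G+2E\{w(x^TW)^2\}\lesssim G.$$

This proves (7).

Thus $E[wY(t)\{(1,Q^T)^T\}^{\otimes2}]$ and its inverse have norms $\lesssim1$. The integrand of $A$ is a Schur complement of this matrix, and $Y(0)=1$. These facts give the first assertion. The second follows from (A), (4) and $\lambda\lesssim1$. ∎

Let $M_i(t)=N_i(t)-\rho\int_0^tY_ik_i$, and define

$$dD_i=\rho^{-1}dN_i-(\xi_i/p)Y_ik_i\,dt=\rho^{-1}dM_i+(1-\xi_i/p)Y_ik_i\,dt.$$

Put $\psi_i=w_i\int_0^1(Q_i-e)\,dD_i$ and $\bar\psi=q^{-1}\sum_i\psi_i$.

**Lemma 2.** *Suppose that (3) holds and $n/(2\ell^2)\le q\le n$. With probability $1-O(\ell^{-2})$,*

$$\|\hat A-A\|\lesssim\delta,\qquad\|\hat\vartheta-\vartheta\|\lesssim d^{1/2}\sigma,\qquad\|\hat\vartheta-\vartheta-A^{-1}\bar\psi\|\lesssim\sigma/\zeta.$$

*Proof.* Markov's inequality turns each moment bound below into a bound that holds with probability $1-\ell^{-2}$, at the cost of a power of $\ell$. Note that $qp\gtrsim\nu a$. Set

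$$\hat S(t)=\frac1{qp}\sum_i\xi_iw_iY_i(t),\qquad F(t)=\frac1{qp}\sum_i\xi_iw_iY_i(t)\{Q_i-e(t)\}.$$

The weighted risk set mean of $Q$ is $e+F/\hat S$, and $EF(t)=0$. Lemma 1 and (4) give $E\|F(t)\|^2\lesssim\delta^2$ and $\mathrm{Var}\,\hat S(1)\lesssim\delta^2$. Hence, with the stated probability,

$$\int_0^1\|F\|^2dt\lesssim\delta^2,\qquad\inf_t\hat S(t)=\hat S(1)\ge s_0:=E\{wY(1)\}/2\gtrsim1.$$

The matrix $\hat A+\int F^{\otimes2}/\hat S\,dt$ is the average of the independent matrices $(\xi_i/p)w_i\int Y_i(Q_i-e)^{\otimes2}dt$. These are positive semidefinite, with mean $A$ and norm $\lesssim d/(p\lambda)$. Their second moments therefore also have norm $\lesssim d/(p\lambda)$. Bernstein's inequality yields $\|\hat A-A\|\lesssim\delta+\delta^2\lesssim\delta$.

Centering removes $g(t)$ from the estimating equation, so

$$\hat A(\hat\vartheta-\vartheta)=\bar\psi-\int_0^1\frac F{\hat S}\,\frac1q\sum_iw_i\,dD_i.\tag{8}$$

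The two parts of $\psi_i$ are centered and uncorrelated. By (4) and Lemma 1,

$$E\|\bar\psi\|^2\le\frac1{q\rho}E\int_0^1w^2Y\|Q-e\|^2(k+k^2/a)\,dt\lesssim d\sigma^2.$$

Consider the integral in (8). At each $t$, the centered average $q^{-1}\sum_iw_i(1-\xi_i/p)Y_ik_i$ has variance $\lesssim\sigma^2$. By the Cauchy–Schwarz inequality, it contributes $\lesssim\delta\sigma$.

For the martingale part, place all $Z_i$ and $\xi_i$ in the initial sigma-field. Then $F/\max(\hat S,s_0)$ is predictable. The event $\mathcal E=\{q^{-1}\sum_iw_i\le\ell^2Ew\}$ is known at time zero and has probability at least $1-\ell^{-2}$. The martingale isometry gives

$$E\left\|I(\mathcal E)\int_0^1\frac F{\max(\hat S,s_0)}\frac1{q\rho}\sum_iw_i\,dM_i\right\|^2\le E\left[I(\mathcal E)\int_0^1\frac{\|F\|^2}{s_0^2q^2\rho}\sum_iw_i^2k_i\,dt\right]\lesssim\frac{\delta^2}\nu\le\delta^2\sigma^2.$$

So the integral in (8) has norm $\lesssim\delta\sigma$. Since $\|\hat A^{-1}-A^{-1}\|\lesssim\delta$, we obtain $\|\hat\vartheta-\vartheta-A^{-1}\bar\psi\|\lesssim d^{1/2}\delta\sigma$. The lemma follows from (6). ∎

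### A.2 Proof of Theorem 1

*The preliminary fits.* Inequality (3) holds initially, since $H\le K\ell$ and $\lambda\ge\ell^3$. Suppose that it holds before a given batch, and condition on the earlier batches. By Lemma 2 and (6), with probability $1-O(\ell^{-2})$,

$$|(\hat\vartheta-\vartheta)^TQ|\lesssim d^{1/2}\sigma(d^{1/2}+\bar a^{-1/2}H)\lesssim(H+\lambda)/\zeta$$

throughout the support. By (B), the probability that no sampled member of the batch has $H\le\eta$ is at most $\exp\{-qp\eta/(2K)\}$. Here $qp\eta\gtrsim\nu a\eta\ge\zeta$.

As $\vartheta^TQ=H\ge0$, the minimum of $\hat\vartheta^TQ_i$ over sampled members therefore has absolute value $\lesssim\lambda/\zeta$. The updated function satisfies $|\hat H-H|\lesssim(H+\lambda)/\zeta$, which implies (3) with $\lambda/2$ in place of $\lambda$. There are $B=O(\ell)$ batches, so (3) holds in Step 4 with probability $1-O(1/\ell)$.

We condition on preliminary batches for which this is so. Now $q/n\to1$, $\lambda=\zeta\eta$, $\bar a/a\to1$ and $\sigma^2\le2/\nu$. Matrix error terms below are in operator norm.

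*The matrix $A$.* Fubini's theorem gives

$$E\{\omega_\lambda(H)Y(t)W^{\otimes2}\}=-\int_0^\infty\omega_\lambda'(u)E\{Y(t)W^{\otimes2}I(H\le u)\}\,du,$$

and direct integration gives

$$-\int_0^\infty u\,\omega_\lambda'(u)\,du=(1+\lambda/a)\log(1+a/\lambda)=L\{1+o(1)\}.$$

By (C), the ranges $u<\eta$ and $u>1/\ell$ contribute $O(1/\zeta+\bar a\ell)=o(1)$ to each integral. Condition (B) then gives $E\{wY(t)W^{\otimes2}\}=L\{\Sigma(t)+o(1)\}$, uniformly in $t$. It follows that

$$\sup_t\|e_R(t)\|=O(1),\qquad A_{RR}=L\{J+o(1)\}.\tag{9}$$

Next, $wQ_1\le2\bar a^{1/2}/(H+\bar a)$. Applying (C) on dyadic shells gives $\|E\{W^{\otimes2}/(H+\bar a)\}\|\lesssim1$. Since $|x^TW|\le1+(x^TW)^2$, we get $E(wQ_1|x^TW|)\lesssim\bar a^{1/2}$ for unit vectors $x$. Thus $\|A_{1R}\|\lesssim\zeta^{-1/2}$, and Lemma 1 yields

$$\|A^{-1}-\mathrm{diag}(A_{11}^{-1},A_{RR}^{-1})\|\lesssim\zeta^{-1/2}.\tag{10}$$

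*The variance.* The matrix $\rho\,\mathrm{Var}(\psi_i)$ is the sum of

$$E\int_0^1w^2kY(Q-e)^{\otimes2}dt$$

and a sampling term. By (4) and Lemma 1, the displayed matrix has norm $\lesssim1$, and the sampling term has norm $\lesssim\rho\bar a/p\lesssim1/\zeta$.

On $\{\ell\lambda\le H+\lambda\le\bar a/\ell\}$ we have $wk=1+O(1/\ell)$. By (5), (9) and $wk\le2$, the complement of this set contributes $O(\log\ell)=o(L)$ to the $RR$ blocks of both $A$ and the displayed matrix. Hence the $RR$ block of $\rho\,\mathrm{Var}(\psi_i)$ is $L\{J+o(1)\}$.

Let $\phi_i$ consist of the last $d-1$ entries of $(\nu L)^{1/2}q^{-1}A^{-1}\psi_i$. By (9), (10) and Lemma 2,

$$\mathrm{Var}\Big(\sum_i\phi_i\Big)=J^{-1}+o(1),\qquad\Big\|(\nu L)^{1/2}\hat r-\sum_i\phi_i\Big\|=o_p(1).$$

Furthermore, $w(1+k/a)\lesssim1/(H+\lambda)$, so

$$\|\psi_i\|\lesssim\frac{d^{1/2}+\bar a^{-1/2}H_i}{\rho(H_i+\lambda)}\lesssim\frac{d^{1/2}}{\rho\lambda}.$$

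This gives $\|\phi_i\|\lesssim1/\zeta$.

*Conclusions.* The Lindeberg theorem gives the normal limit in (i). Lemma 2 and (6) give $|\hat\kappa-1|\lesssim1/\zeta$ with probability tending to one, which completes (i).

For (ii), Bernstein's inequality and a union bound show that, with probability tending to one,

$$\max_{j\ge2}(\nu L/v_j)^{1/2}|\hat r_j|\le(1+\varepsilon/4)(2\log d)^{1/2}.$$

Lemma 2 and (9) give $\max_j|\nu L\hat s_j^2/v_j-1|=o_p(1)$. Measure $|\hat\beta_j|$ in units of $\{2v_j\log d/(\nu L)\}^{1/2}$. The null estimates are then at most $1+\varepsilon/4$, and the others are at least $1+7\varepsilon/4-o_p(1)$. The threshold is $1+\varepsilon/2+o_p(1)$, which separates the two groups. The argument also allows a factor $1+o(1)$ in the signal condition. ∎

### A.3 Proof of Theorem 2

Let $\Omega=\{U+\eta\le u_0\}$ and $\pi=\mathrm{pr}(\Omega)$. Since $u_0/\eta\to\infty$, Condition (D) gives

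$$\{H\le u_0/(2K)\}\subset\Omega\subset\{H+\eta\le Ku_0\}.\tag{11}$$

By (B) and (C), $\pi\asymp u_0$. As $u_0\ge\eta\ge n^{-1/2}$, we have $n'/(n\pi)\to1$ in probability, and $\log n'\asymp\ell$ with probability tending to one. The expected number of assays requested is at most $1+O(\nu u_0^2)=o(m)$. The budget is therefore exhausted with probability tending to zero.

Condition on stratum membership. The members of $\Omega$ are independent and follow the model of Section 2 with

$$\rho'=\rho u_0,\qquad(\beta',H',g',\eta')=(\beta,H,g,\eta)/u_0,\qquad\Sigma'(t)=u_0\Sigma(t)/\pi.$$

By (11), Conditions (A), (B) and the first part of (C) hold with a larger constant $K$ and with $\epsilon_n'=O(\epsilon_n)$. The second part of (C) follows from (B), which gives

$$\mathrm{pr}\{Y(1)=1,\ u_0/(4K)<H\le u_0/(2K)\}\asymp u_0.$$

Also $\gamma'=1$ and $\nu'=n'\rho'\asymp\nu u_0^2$. Hence $\eta'\ge d(\nu')^{-1/2}$ and $L_1'=L_2-\log\ell\sim L_2$. Theorem 1 applies to the stratum, and

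$$\nu'L_1'J'=u_0^2\,\nu L_2J\{1+o_p(1)\}.$$

Multiplying the estimates by $u_0$ proves the theorem. ∎

### A.4 Proof of Theorem 3

Put $\eta_0=\eta/\ell$, so that $V\ge\eta_0\ge d\ell^4\nu^{-1/2}$ and $\sum_j|\theta_j|\le\eta_0/\ell^3$. All error terms below are uniform in $\theta$ and in the coordinate indices.

*The conditions.* Take $g=0$, $H=V+\theta^TR$ and $U=Z_1$. Then $Z_1\le H\le Z_1+2\eta_0$, and $\|E(W^{\otimes2}\mid Z_1)-I_d\|=O(\ell^{-3})$. In particular,

$$\{Z_1\le u-2\eta_0\}\subset\{H\le u\}\subset\{Z_1\le u\}.$$

On the middle event, the conditional survival probability lies in $[1-u,1]$. This gives (B) with $\Sigma(t)=\mathrm{pr}(C\ge t)I_d$ and $\epsilon_n=O(1/\ell)$, so $J=fI_{d-1}$. Conditions (A), (C) and (D) follow from the same bounds and $\mathrm{pr}(C=1)>0$.

*The design.* Let $\mathcal S$ be the set of assayed noncases. In both settings,

$$E_\theta\sum_{i\in\mathcal S}\chi_i^2=O(\nu).\tag{12}$$

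If $m\ge\nu$, this holds because $c=1$ and $\chi=0$. Otherwise the left side is at most $KmE\chi^2\le Km/c=K\nu$ in (a), and at most $m/c^2=\nu$ in (b).

Let $\mathcal O_i=(X_i,\Delta_i,Z_{i1},\Delta_iR_i)$. The sampling rule depends only on observed data. Up to factors free of $\theta$, the likelihood is therefore

$$\prod_{i=1}^np_\theta(\mathcal O_i)\prod_{i\in\mathcal S}p_\theta(R_i\mid\mathcal O_i).\tag{13}$$

We compare $\theta$ with an admissible parameter obtained by adding $t_j$ to its $j$th coordinate, where $|t_j|=b$. For now $b\le\ell\nu^{-1/2}$ is arbitrary. Put $\mu^2=\nu Lfb^2$.

*The first product.* Up to factors free of $\theta$, the density $p_\theta(\mathcal O)$ equals

$$H\prod_j(1-\theta_j\chi Z_j)e^{-\rho X\theta_jZ_j}\quad\text{if }\Delta=1,$$

$$\prod_j\{\cosh(\rho X\theta_j)+\theta_j\chi\sinh(\rho X\theta_j)\}\quad\text{if }\Delta=0.$$

For a case, the logarithmic derivative in $\theta_j$ is

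$$Z_j\left\{\frac1H-\frac{\chi}{1-\theta_j\chi Z_j}-\rho X\right\}.$$

For a noncase it is $O(\rho)$. In both cases it equals $s_j+O(\Gamma)$, where

$$s_j=\Delta Z_jI(Z_1\le c)/V,\qquad\Gamma=\rho+\Delta\eta_0/V^2.$$

We have $P_\theta(\Delta=1\mid Z)=\rho fV\{1+O(V+\ell^{-3})\}$. On $\{Z_1\le c\}$, the signs $Z_j$ are independent and uniform. Therefore

$$E_\theta\Gamma^2=O\Big(\rho^2+\rho\eta_0^2\int_{\eta_0}^\infty x^{-3}dx\Big)=O(\rho),$$

$$E_\theta(s_js_{j'})=\rho fI(j=j')\log(1+c/\eta_0)+O(\rho).$$

Here $\log(1+c/\eta_0)=L+\log\ell+o(1)\sim L$.

Let $l_j$ be the log likelihood ratio from one observation $\mathcal O$. Integrating the derivative gives $l_j=t_j\{s_j+O(\Gamma)\}$, and hence $|l_j|=O(b/\eta_0)=o(1)$. Expanding $E_\theta e^{l_j}=1$ shows that $E_\theta l_j=-\{1+o(1)\}E_\theta l_j^2/2$. Consequently,

$$nE_\theta l_j=-\frac{\mu^2}2\{1+o(1)\},\qquad n\,\mathrm{Cov}_\theta(l_j,l_{j'})=\mu^2\{I(j=j')+o(1)\}.\tag{14}$$

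*The second product.* Given $\mathcal O_i$, the signs of a noncase are independent, with probabilities proportional to $(1-\theta_j\chi_iz)e^{-\rho X_i\theta_jz}$. This is also their law given everything observed before subject $i$ is assayed.

The log likelihood ratio from that assay is bounded in absolute value by $c_i=K'b(\rho+\chi_i)\le1$, for a constant $K'$. Its exponential has conditional mean one, so its own conditional mean lies in $[-c_i^2,0]$. Let $\Lambda_j$ be the sum of these log ratios over $\mathcal S$. Applying Hoeffding's lemma successively in the order of the assays gives

$$E_\theta\exp\Big(\pm y\Lambda_j-2y^2\sum_{i\in\mathcal S}c_i^2\Big)\le1\qquad(y\ge1).$$

By (12) and $n\rho^2\le\nu$, we have $\sum_{\mathcal S}c_i^2=O_p(\mu^2/L)$. Take $y=L^{1/2}$. Markov's inequality and a union bound give

$$\Lambda_j=O_p\{(1+\mu^2)L^{-1/2}\},\qquad\max_j|\Lambda_j|=O_p\{(\log d+\mu^2)L^{-1/2}\}.\tag{15}$$

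*Part (i).* Take $\theta=0$ and $t_2=t(\nu Lf)^{-1/2}$ for fixed $t$. The variance of $\sum_i(l_{i2}-t_2s_{i2})$ is $O(1/L)$. By (14) and (15), the log likelihood ratio in (13) is $tG_n-t^2/2+o_p(1)$, where

$$G_n=(\nu Lf)^{-1/2}\sum_i(s_{i2}-E_0s_{i2}).$$

The summands of $G_n$ are uniformly $o(1)$ and its variance tends to one, so $G_n\to N(0,1)$. Since $L\to\infty$, the range $|\theta_2|\le\nu^{-1/2}$ eventually includes every bounded set of $t$. The local asymptotic minimax theorem proves (i).

*Part (ii).* Fix $\theta\in\{0,b\}^{d-1}$, and choose $t_j$ to switch its $j$th coordinate between $0$ and $b$. Now $\mu=(1-\varepsilon)(8\log d)^{1/2}$.

The variables $n^{1/2}(l_j-E_\theta l_j)/\mu$ are bounded by $O(\eta_0^{-1}\rho^{-1/2})$. By (14), their covariance matrix is entrywise $o(1)$ from the identity. The Gaussian approximation applies because $\log^7(dn)/(\nu\eta_0^2)=O(1/\ell)$.

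After standardization, Slepian's inequality compares the approximating normal vector with an equicorrelated one whose correlation tends to zero. Its maximum is therefore at least $\{1-o_p(1)\}(2\log d)^{1/2}$. Together with (14) and (15), this gives

$$\max_j\Big(\sum_il_{ij}+\Lambda_j\Big)\ge-\frac{\mu^2}2+\mu(2\log d)^{1/2}-o_p(\log d)=\{4\varepsilon(1-\varepsilon)-o_p(1)\}\log d.$$

With probability tending to one, uniformly in $\theta$, some neighbor of $\theta$ thus has a strictly larger likelihood than $\theta$ itself. The maximum likelihood rule on $\{0,b\}^{d-1}$ then fails. That rule maximizes the average probability of selecting the true model, so this average tends to zero for every procedure. ∎

## References

Borgan O, Langholz B, Samuelsen SO, Goldstein L, Pogoda J. Exposure stratified case-cohort designs. Lifetime Data Analysis. 2000; 6:39–58.

Butucea C, Ndaoud M, Stepanova NA, Tsybakov AB. Variable selection with Hamming loss. Annals of Statistics. 2018; 46:1837–1875.

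Chernozhukov V, Chetverikov D, Kato K. Central limit theorems and bootstrap in high dimensions. Annals of Probability. 2017; 45:2309–2352.

Gaïffas S, Guilloux A. High-dimensional additive hazards models and the Lasso. Electronic Journal of Statistics. 2012; 6:522–546.

Hájek J. Local asymptotic minimax and admissibility in estimation. Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability. 1972; 1:175–194.

Hjort NL, Stoltenberg EA. The partly parametric and partly nonparametric additive risk model. Lifetime Data Analysis. 2023. arXiv:2603.02723.

Huffer FW, McKeague IW. Weighted least squares estimation for Aalen's additive risk model. Journal of the American Statistical Association. 1991; 86:114–129.

Kulich M, Lin DY. Additive hazards regression for case-cohort studies. Biometrika. 2000; 87:73–87.

Lin DY, Ying Z. Semiparametric analysis of the additive risk model. Biometrika. 1994; 81:61–71.

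Lin W, Lv J. High-dimensional sparse additive hazards regression. Journal of the American Statistical Association. 2013; 108:247–264.

Lu C, Goeman J, Putter H. Maximum likelihood estimation in the additive hazards model. Biometrics. 2023. arXiv:2004.06156.

McKeague IW, Sasieni PD. A partly parametric additive risk model. Biometrika. 1994; 81:501–514.

Ni A, Cai J. A regularized variable selection procedure in additive hazards model with stratified case-cohort design. Lifetime Data Analysis. 2018; 24:443–463.

Prentice RL. A case-cohort design for epidemiologic cohort studies and disease prevention trials. Biometrika. 1986; 73:1–11.

Self SG, Prentice RL. Asymptotic distribution theory and efficiency results for case-cohort studies. Annals of Statistics. 1988; 16:64–81.

Smith RL. Maximum likelihood estimation in a class of nonregular cases. Biometrika. 1985; 72:67–90.

Tropp JA. User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics. 2012; 12:389–434.

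Woodroofe M. Maximum likelihood estimation of a translation parameter of a truncated distribution. Annals of Mathematical Statistics. 1972; 43:113–122.
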